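\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cn}{\overline{\mathcal{C}}_n}
\newcommand{\Tn}{\mathcal{T}_n}

\title{A short proof of the asymptotic normality of the average clustering coefficient and its variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average clustering coefficient is a standard numerical summary of a network. Yuan and Zhao showed that it is asymptotically normal in a heterogeneous Erd\H{o}s--R\'enyi random graph, by a term-by-term analysis of a Taylor expansion whose order grows as the graph becomes sparser. We give a short proof under the same assumptions, and correct a constant in the printed variance. The proof computes, to first order only, the effect of a single edge on the statistic. The Efron--Stein inequality then replaces the statistic by a cubic polynomial, to which the martingale central limit theorem applies. One argument covers both sides of the phase transition of the variance and the critical point. A few more lines give the limit theorem for the sum of weighted triangles.
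\end{abstract}

\section{Introduction}

Large networks are usually compared through a few summary statistics. One of these is the average clustering coefficient of Watts and Strogatz \cite{WS98}, which records how often two neighbors of a node are themselves adjacent. A related statistic, the sum of weighted triangles, was proposed in \cite{MLS22} as evidence of latent geometry. To judge whether an observed value of either statistic is unusual, one needs its distribution under a model with independent edges.

For ordinary subgraph counts such distributions are well understood. Asymptotic normality in the Erd\H{o}s--R\'enyi graph was characterized in \cite{R88}, and orthogonal expansions of subgraph counts were developed in \cite{JN91}. Recent results for heterogeneous models include \cite{CCCB25,ZFH26}. The two statistics above are harder to handle, because each triangle is divided by a function of the random degrees of its nodes.

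Yuan and Zhao \cite{YZ23} obtained central limit theorems for both statistics when the edge probabilities are of order $n^{-\alpha}$, $0<\alpha<1$. Theirs is the only earlier proof that we know of. It expands the reciprocals of the degrees to order $3+\lceil 1/(1-\alpha)\rceil$, derives an expansion of the mean of the clustering coefficient, and bounds several dozen multiple sums according to the pattern of coinciding indices. The leading terms are identified separately for $\alpha$ below, at and above $1/2$.

In this paper we prove both theorems from two short lemmas. There are three simplifications. First, we bound the variance of the remainder through its increments under the change of one edge. These increments are needed only to first order, and the mean is never computed. Second, the remainder is negligible compared with the cubic term alone, for every $\alpha$. Hence there are no cases, and no lower bound on the linear term is needed. Third, we reveal the edges one at a time in lexicographic order. The conditional variances attached to disjoint pairs of nodes are then independent, so the martingale conditions follow from the second and fourth moments of a sum of independent variables.

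The statements, the leading polynomial and the idea of applying a martingale limit theorem to it come from \cite{YZ23}, where the graph is revealed node by node. Controlling a remainder by the inequality of Efron and Stein \cite{ES81} is a standard device. For instance, van Belle and Klimovsky \cite{BK26} use single-edge influences for this purpose in a limit theorem for meeting times of random walks. Edge increments also underlie the Malliavin--Stein treatment of triangle counts in \cite{ZFH26}. Our proof quotes only three textbook results, which are stated in Proposition \ref{tools}.

Section 2 describes the model and states the results. Section 3 contains the proofs.

\medskip
\noindent
{\bf Notation:} Limits are taken as $n\to\infty$, and $n$ is assumed to be large. The symbols $O$, $o$ and $\Theta$ have their usual meaning and are uniform in all node indices. When applied to random quantities, they stand for deterministic bounds. Quantities written as $\Theta(\cdot)$ are positive. We write $x_n\sim y_n$ if $x_n/y_n\to1$, and $\Rightarrow$ for convergence in distribution. Node indices range over $[n]=\{1,\dots,n\}$, and $\sum_{j\neq k}$ runs over ordered pairs.

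\section{Main results}

We identify a graph on $[n]$ with its adjacency matrix $A$, which is symmetric with zero diagonal. Node $i$ has degree $d_i=\sum_jA_{ij}$. The model is that of \cite{YZ23}.

\begin{Definition}
Fix $\alpha,\beta\in(0,1)$ and put $p_n=n^{-\alpha}$. For each $n$, let $W=(w_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal and all other entries in $[\beta,1]$. In the heterogeneous random graph $\mathcal{G}_n(\alpha,\beta,W)$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\mu_{ij}=p_nw_{ij}$.
\end{Definition}

Throughout, we write
\[
\mu_i=\sum_j\mu_{ij},\qquad \nu_{ij}=\mu_{ij}(1-\mu_{ij}),\qquad \Delta_{ijk}=A_{ij}A_{jk}A_{ki}.
\]

\subsection{The average clustering coefficient}

Let $h(x)=1/(x(x-1))$ for $x\geq2$, and $h(0)=h(1)=0$. The average clustering coefficient is
\[
\Cn=\frac1n\sum_{i}t_i\,h(d_i),\qquad t_i=\sum_{j\neq k}\Delta_{ijk}.
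\]
Its variance is described by the numbers
\[
a_i=\E[h(d_i)],\qquad a_{ijk}=a_i+a_j+a_k,\qquad b_i=\frac{\E[t_i](2\mu_i-1)}{\mu_i^2(\mu_i-1)^2},
\]
\[
e_{ij}=2\sum_{k\neq i,j}a_{ijk}\mu_{ik}\mu_{jk}-b_i-b_j.
\]
These are the quantities of the same names in \cite{YZ23}, with the three sums in $e_{ij}$ collected into one.

\begin{Theorem}\label{thm1}
In $\mathcal{G}_n(\alpha,\beta,W)$, let $\sigma_n^2=\sigma_{1n}^2+\sigma_{2n}^2$, where
\[
\sigma_{1n}^2=\frac4{n^2}\sum_{i<j<k}a_{ijk}^2\nu_{ij}\nu_{jk}\nu_{ki},\qquad
\sigma_{2n}^2=\frac1{n^2}\sum_{i<j}e_{ij}^2\nu_{ij}.
\]
Then $\Var(\Cn)\sim\sigma_n^2$ and
\[
\frac{\Cn-\E[\Cn]}{\sigma_n}\Rightarrow\mathcal{N}(0,1).
\]
\end{Theorem}

For constant weights the two parts of the variance are explicit. They exchange dominance at $\alpha=1/2$, which is the phase transition found in \cite{YZ23}.

\begin{Corollary}\label{cor1}
If $w_{ij}=c$ for all $i\neq j$, then Theorem \ref{thm1} holds with
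\[
\sigma_{1n}^2\sim\frac{6}{c\,n^{3-\alpha}},\qquad \sigma_{2n}^2\sim\frac{2c}{n^{2+\alpha}}.
\]
\end{Corollary}

\begin{Remark}
Theorem \ref{thm1} is \cite[Theorem 2.2]{YZ23} with one constant corrected: the prefactor of $\sigma_{2n}^2$ is printed there as $4/n^2$. For $\alpha>1/2$ the two normalizations are equivalent, since $\sigma_{1n}^2=\Theta(n^{\alpha-3})$ and $\sigma_{2n}^2=O(n^{-2-\alpha})$. For $\alpha\leq1/2$ the correction is necessary. Indeed, by Corollary \ref{cor1} with $c=1$, the printed normalization gives limiting variance $1/4$ if $\alpha<1/2$ and $4/7$ if $\alpha=1/2$. The constants $6$ and $2$ in \cite[Corollary 2.3]{YZ23} agree with the prefactor $1/n^2$.
\end{Remark}

\subsection{The sum of weighted triangles}

The statistic of \cite{MLS22} is
\[
\Tn=\sum_{i<j<k}\frac{\Delta_{ijk}}{d_id_jd_k},
\]
with the convention $1/0=0$. Put
\[
\gamma_{ij}=\sum_{k\neq i,j}\frac{\mu_{ik}\mu_{jk}}{\mu_i\mu_j\mu_k},\qquad
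\eta_i=\sum_{j\neq k}\frac{\mu_{ij}\mu_{jk}\mu_{ki}}{\mu_i^2\mu_j\mu_k}.
\]
The same two lemmas give \cite[Theorem 2.4]{YZ23}, again with the asymptotics of the variance.

\begin{Theorem}\label{thm2}
In $\mathcal{G}_n(\alpha,\beta,W)$, let
\[
v_n^2=\sum_{i<j<k}\frac{\nu_{ij}\nu_{jk}\nu_{ki}}{\mu_i^2\mu_j^2\mu_k^2}
+\sum_{i<j}\Big(\gamma_{ij}-\frac{\eta_i+\eta_j}2\Big)^2\nu_{ij}.
\]
Then $\Var(\Tn)\sim v_n^2$ and
\[
\frac{\Tn-\E[\Tn]}{v_n}\Rightarrow\mathcal{N}(0,1).
\]
\end{Theorem}

\section{Proof of main results}

For a function $F$ of the graph and $i\neq j$, let $D_{ij}F$ be the value of $F$ with the edge $\{i,j\}$ present minus its value with that edge absent. We use the following standard facts.

\begin{Proposition}\label{tools}
{\rm(a) (Chernoff bound \cite[Section 2.1]{JLR00})} If $X$ is a sum of independent Bernoulli variables, $\mu=\E[X]$ and $0<\epsilon\leq1$, then $\PP(|X-\mu|>\epsilon\mu)\leq2\exp(-\epsilon^2\mu/3)$.

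\smallskip\noindent
{\rm(b) (Efron--Stein inequality \cite[Theorem 3.1]{BLM13})} Every function $F$ of the graph satisfies
\[
\Var(F)\leq\sum_{i<j}\nu_{ij}\,\E[(D_{ij}F)^2].
\]

\noindent
{\rm(c) (Martingale central limit theorem, Lyapunov form \cite[Chapter 3]{HH80})} For each $n$, let $(X_{n,r})_r$ be a finite martingale difference sequence for a filtration $(\mathcal{F}_{n,r})_r$. If $\sum_r\E[X_{n,r}^2\mid\mathcal{F}_{n,r-1}]\to1$ in probability and $\sum_r\E[X_{n,r}^4]\to0$, then $\sum_rX_{n,r}\Rightarrow\mathcal{N}(0,1)$.
\end{Proposition}

In this section,
\[
p=p_n,\qquad m=np,\qquad q=np^2,\qquad \bar A_{ij}=A_{ij}-\mu_{ij}.
\]
Thus $\mu_i=\Theta(m)$ and $\nu_{ij}=\Theta(p)$ for $i\ne j$. Both $p$ and $1/m$ are negative powers of $n$, while $q$ may be small or large. The first lemma treats triangles with deterministic weights.

\begin{Lemma}\label{lem1}
Let $\theta_{ijk}=\Theta(1)$ and $\lambda_i=O(q)$ be deterministic, with $\theta_{ijk}$ symmetric in its indices. Put
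\[
P=\sum_{i<j<k}\theta_{ijk}\Delta_{ijk}-\sum_i\lambda_id_i,\qquad
\ell_{ij}=\sum_{k\neq i,j}\theta_{ijk}\mu_{ik}\mu_{jk}-\lambda_i-\lambda_j,
\]
\[
s^2=\sum_{i<j<k}\theta_{ijk}^2\nu_{ij}\nu_{jk}\nu_{ki}+\sum_{i<j}\ell_{ij}^2\nu_{ij}.
\]
Then $m^3=O(s^2)$, $\Var(P)\sim s^2$ and $(P-\E[P])/s\Rightarrow\mathcal{N}(0,1)$.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem1}.}
The first sum in $s^2$ is $\Theta(m^3)$, so $m^3=O(s^2)$. Substituting $A_{ij}=\mu_{ij}+\bar A_{ij}$ gives $P-\E[P]=L+Q$, where
\[
L=\sum_{i<j}\bar A_{ij}Z_{ij},\qquad Z_{ij}=\ell_{ij}+Y_{ij},\qquad Y_{ij}=\sum_{k<i}\theta_{ijk}\bar A_{ki}\bar A_{kj},
\]
and $Q=\sum_{i<j}\sum_{k\neq i,j}\theta_{ijk}\mu_{ij}\bar A_{ik}\bar A_{jk}$. Products of the $\bar A_{ij}$ over different edge sets are orthogonal. Hence $\E[L^2]=s^2$ and $\E[Q^2]=O(n^3p^4)=o(s^2)$, and it remains to prove $L/s\Rightarrow\mathcal{N}(0,1)$.

Reveal the entries $A_{ij}$, $i<j$, in lexicographic order. Then $Z_{ij}$ is known before $A_{ij}$ is revealed. So the terms of $L$ are martingale differences, and their conditional variances add up to
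\[
V=\sum_{i<j}\nu_{ij}Z_{ij}^2,\qquad\text{with}\quad \E[V]=\E[L^2]=s^2.
\]
The terms of $Y_{ij}$ are independent and centered, with second and fourth moments $O(p^2)$. Thus $\E[Y_{ij}^2]=O(q)$ and $\E[Y_{ij}^4]=O(q+q^2)$. Since $\ell_{ij}=O(q)$,
\[
\E[Z_{ij}^4]=O(q+q^4),\qquad
\Var(Z_{ij}^2)\leq\E\big[(2\ell_{ij}Y_{ij}+Y_{ij}^2)^2\big]=O(q+q^3).
\]
Moreover, $Z_{ij}$ involves only edges whose larger endpoint is $i$ or $j$. Therefore $Z_{ij}$ and $Z_{kl}$ are independent when $\{i,j\}\cap\{k,l\}=\emptyset$, and only $O(n^3)$ covariances contribute to $\Var(V)$. Bounding each by the Cauchy--Schwarz inequality, we get
\[
\Var(V)=O\big(n^3p^2(q+q^3)\big)=O(m^4+m^6p^2)=o(s^4).
\]
So $V/s^2\to1$ in probability. Finally,
\[
\sum_{i<j}\E\big[\bar A_{ij}^4Z_{ij}^4\big]=O\big(n^2p(q+q^4)\big)=O(m^3+m^6p^3)=o(s^4),
\]
and Proposition \ref{tools}(c) applies.
\qed

\medskip
The second lemma transfers this conclusion to statistics with nearly the same edge increments as $P$. Let $\epsilon=m^{-1/2}\log n$, and write $x\approx y$ for $x=(1+O(\epsilon))y$. This relation is preserved by reciprocals, by products of boundedly many factors and by sums of terms of one sign. Define the event
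\[
\Omega=\big\{|d_i-\mu_i|\leq\epsilon\mu_i\ \text{ for all } i\big\}.
\]
By Proposition \ref{tools}(a), $\PP(\Omega^c)\leq2n\exp(-\Theta(\log^2n))$, which decays faster than every power of $n$. On $\Omega$ we have $d_i\approx\mu_i$ for all $i$, and this remains true after one edge is added or deleted.

\begin{Lemma}\label{lem2}
Let $\theta_{ijk}$ be as in Lemma \ref{lem1}. Let $u_i=\sum_{j<k}\kappa_{ijk}\Delta_{ijk}$ with deterministic coefficients $0\leq\kappa_{ijk}=O(1/m)$, and let $\lambda_i\approx\E[u_i]$ be deterministic. Suppose that $F$ is a function of the graph, that $|F|$ is bounded by a fixed power of $n$, and that on $\Omega$, for all $i<j$,
\begin{equation}\label{incr}
D_{ij}F=(1+O(\epsilon))\sum_{k\neq i,j}\theta_{ijk}A_{ik}A_{jk}-(1+O(\epsilon))(u_i+u_j).
\end{equation}
Then $\Var(F)\sim s^2$ and $(F-\E[F])/s\Rightarrow\mathcal{N}(0,1)$, with $s$ as in Lemma \ref{lem1}.
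\end{Lemma}

\noindent{\bf Proof of Lemma \ref{lem2}.}
We have $\E[u_i]=O(n^2p^3/m)=O(q)$, so Lemma \ref{lem1} applies. It suffices to show that $\Var(F-P)=o(m^3)$.

The number $N_{ij}=\sum_kA_{ik}A_{jk}$ of common neighbors of $i\neq j$ is a sum of independent Bernoulli variables, and $\E[N_{ij}]\le q$. Hence $\E[N_{ij}^2]\leq q+q^2$. For distinct $i,j,k$ we have $D_{ij}u_i=O(N_{ij}/m)$ and $D_{jk}u_i=O(A_{ij}A_{ik}/m)$. By Proposition \ref{tools}(b),
\[
\Var(u_i)=O\Big(\frac p{m^2}\big(n(q+q^2)+n^2p^2\big)\Big)=O\Big(\frac{q+q^2}m\Big).
\]
Now $D_{ij}P=\sum_{k\neq i,j}\theta_{ijk}A_{ik}A_{jk}-\lambda_i-\lambda_j$. Subtracting this from \eqref{incr}, we find that on $\Omega$
\[
D_{ij}(F-P)=O\big(\epsilon N_{ij}+\epsilon q+|u_i-\E[u_i]|+|u_j-\E[u_j]|\big).
\]
The left side is always bounded by a fixed power of $n$, and $q\geq1/n$, so $\Omega^c$ contributes $o(q)$ to its second moment. Since $1/m\leq\epsilon^2$ and $q/m=p$,
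\[
\E\big[(D_{ij}(F-P))^2\big]=O\big(\epsilon^2(q+q^2)\big)+o(q)
=O\Big(q\Big(\frac1m+p\Big)\log^2n\Big)+o(q)=o(q).
\]
A second use of Proposition \ref{tools}(b) gives $\Var(F-P)=o(n^2pq)=o(m^3)$.
\qed

\medskip
To verify \eqref{incr} we use the product rule
\begin{equation}\label{prod}
D_{ij}(GH)=(D_{ij}G)\,H^*+G\,D_{ij}H,
\end{equation}
where a star denotes evaluation after $A_{ij}$ is replaced by $1-A_{ij}$. The rule is immediate in each of the cases $A_{ij}=0$ and $A_{ij}=1$.

\subsection{Proof of Theorem \ref{thm1}}

We have $D_{ij}t_i=D_{ij}t_j=2\sum_kA_{ik}A_{jk}$, and $D_{ij}t_k=2A_{ik}A_{jk}$ for $k\neq i,j$. So \eqref{prod} gives the identity
\[
D_{ij}(n\Cn)=2\sum_{k\neq i,j}\big(h(d_i^*)+h(d_j^*)+h(d_k)\big)A_{ik}A_{jk}+t_iD_{ij}h(d_i)+t_jD_{ij}h(d_j).
\]
For integers $x\approx\mu_i$,
\[
h(x)\approx\frac1{\mu_i^2},\qquad h(x+1)-h(x)=\frac{-2}{(x+1)x(x-1)}\approx-\frac2{\mu_i^3}.
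\]
Since $0\leq h\leq1$, the first relation and the bound on $\PP(\Omega^c)$ give $a_i\approx\mu_i^{-2}$. Hence on $\Omega$ we have $h(d_i^*)+h(d_j^*)+h(d_k)\approx a_{ijk}$ and $D_{ij}h(d_i)\approx-2\mu_i^{-3}$. Also $b_i\approx2\E[t_i]\mu_i^{-3}$ by definition. The hypotheses of Lemma \ref{lem2} therefore hold with
\[
F=m^2n\Cn,\qquad \theta_{ijk}=2m^2a_{ijk},\qquad u_i=\frac{2m^2t_i}{\mu_i^3},\qquad \lambda_i=m^2b_i.
\]
For these choices $\ell_{ij}=m^2e_{ij}$ and $s=m^2n\sigma_n$, which proves the theorem.
\qed

\subsection{Proof of Theorem \ref{thm2}}

Take
\[
F=m^3\Tn,\qquad \theta_{ijk}=\frac{m^3}{\mu_i\mu_j\mu_k},\qquad
u_i=\frac1{\mu_i}\sum_{j<k}\theta_{ijk}\Delta_{ijk},\qquad \lambda_i=\E[u_i]=\frac{m^3\eta_i}2.
\]
Then $F=\sum_T\Delta_Tg_T$, where $T$ runs over the three-element subsets of $[n]$ and $g_T=m^3/\prod_{k\in T}d_k$. Adding the edge $\{i,j\}$ raises $d_i$ and $d_j$ by one. Raise them one after the other and use $\frac1{x+1}-\frac1x=-\frac1{x(x+1)}$. On $\Omega$ this gives
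\[
g_T^*\approx\theta_T,\qquad D_{ij}g_T\approx-\theta_T\sum_{k\in T\cap\{i,j\}}\frac1{\mu_k}.
\]
Consequently, on $\Omega$,
\[
\sum_T(D_{ij}\Delta_T)\,g_T^*\approx\sum_{k\neq i,j}\theta_{ijk}A_{ik}A_{jk},\qquad
\sum_T\Delta_TD_{ij}g_T\approx-(u_i+u_j).
\]
By \eqref{prod}, condition \eqref{incr} holds. Lemma \ref{lem2} applies with $\ell_{ij}=m^3\big(\gamma_{ij}-(\eta_i+\eta_j)/2\big)$ and $s=m^3v_n$.
\qed

\subsection{Proof of Corollary \ref{cor1}}

Put $\rho=cp$. Then $\mu_i\sim n\rho$ and $\E[t_i]\sim n^2\rho^3$, so $a_i\sim(n\rho)^{-2}$ and $b_i\sim2/n$. It follows that $ne_{ij}\to6-2-2=2$. Since $\nu_{ij}\sim\rho$,
\[
\sigma_{1n}^2\sim\frac4{n^2}\cdot\frac{n^3}6\cdot\frac{9\rho^3}{(n\rho)^4}=\frac6{n^3\rho},\qquad
\sigma_{2n}^2\sim\frac1{n^2}\cdot\frac{n^2}2\cdot\frac{4\rho}{n^2}=\frac{2\rho}{n^2}.
\]
Substituting $\rho=cn^{-\alpha}$ gives the stated formulas.
\qed

\end{document}
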